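# Exact sample complexity of quantum similarity measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

The overlap of two unknown quantum states can be estimated by interfering them one pair at a time, with a sample complexity known to be optimal up to a constant factor. Here we determine the exact high-confidence cost, both for unrestricted measurements and for linear optics. For arbitrary mixed states in any dimension, we prove finite-sample Chernoff bounds showing that $N$ copies of each state have the error exponents of $2N$ coin tosses whose bias is the square root of the overlap. A matching converse gives the optimal exponent at every precision. We then show that passive linear optics with photon counting cannot reach this limit, even with feed-forward and joint access to all copies. Within that class, pairwise interference has the optimal leading constant at high precision and confidence. For the kernel matrix of $m$ states, such receivers need $\Theta(m\epsilon^{-2}\log(m/\delta))$ copies of each state, whereas global measurements need only polylogarithmically many in $m$.

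## Introduction

Many learning algorithms for quantum data access their inputs through one quantity, the overlap $F=\mathrm{Tr}[\rho\sigma]$. It supplies the kernel of a classifier and the cost function of a trainable model. The number of copies needed to measure it therefore sets the cost of learning.

The standard measurement is the swap test [1], which optics realises by interference and parity readout [2–4]. Li et al. [5] showed that this scheme estimates the overlap of arbitrary bosonic states to error $\epsilon$, with failure probability $\delta$, from $2\epsilon^{-2}\log(2/\delta)$ copies of each state. Following Ref. [6], they also showed that every measurement needs $\epsilon^{-2}(1/2-\delta)^2$ copies. These bounds differ by a factor of about 129 at $\delta=1/3$, and by an unbounded factor as $\delta\to0$.

Collective measurements are known to reduce the variance. Fanizza et al. [7] found the optimal measurement and its outcome distribution for pure states. For mixed states, Bădescu, O'Donnell and Wright [8] found the minimum-variance unbiased estimator. Their variance formula, with batching and Bernstein's inequality, already halves the sufficient number of copies as $\epsilon\to0$. A variance does not determine the error exponent at a given precision, however. Nor do these works decide whether a larger interferometer could deliver the same gain.

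In this work we settle both questions. We prove that the estimator of Ref. [8] satisfies, for all mixed states, the tail exponents that are optimal for pure states. We also prove that on states of many photons, adaptive linear optics can only measure commuting permutations of the copies. This restriction makes the constant 2 of Li et al. optimal for their hardware, and it is very costly when many states are compared.

## Overlap measurement scheme

Let $\rho$ and $\sigma$ be states on a separable Hilbert space, such as the Fock space of $M$ modes. Register $A$ holds $\rho^{\otimes N}$ and register $B$ holds $\sigma^{\otimes N}$. We apply weak Schur sampling [9] to $A$, to $B$ and to $AB$. These measurements commute and return Young diagrams $\lambda,\mu,\nu$. The estimator of Ref. [8] is

$$
Y=\frac{C_\nu-C_\lambda-C_\mu}{2N^2},\qquad C_\lambda=\sum_i\lambda_i(\lambda_i-2i+1).
$$

It is the measured value of $N^{-2}\sum_{i\in A,j\in B}S_{ij}$, where $S_{ij}$ swaps two copies. We also record the number of rows $\ell$ of $\nu$.

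Our bounds use the rate function

$$
I(y,F)=(1+\sqrt y)\log\frac{1+\sqrt y}{1+\sqrt F}+(1-\sqrt y)\log\frac{1-\sqrt y}{1-\sqrt F},
$$

which is twice the relative entropy between $\pm1$ coins with means $\sqrt y$ and $\sqrt F$. Logarithms are natural.

**Theorem 1.** *The following hold for all $\rho,\sigma$ and $N\ge1$.*

*(a) If $0\le y\le F$, then*
$$\Pr\left[Y<y-\ell/N\right]\le e^{-NI(y,F)}.$$

*(b) If $F\le a\le y\le1$ and $a>0$, then*
$$\Pr\left[Y>y+\left(\ell+\sqrt{y/a}\right)/N\right]\le e^{-NI(y,a)}.$$

*(c) With probability at least $1-\delta$,*
$$
|Y-F|\le\sqrt{\frac{\log(2/\delta)}{N}}+\frac{2\log(2/\delta)+\ell+2}{N}.
$$

The corresponding error in Ref. [5] is $\sqrt{2\log(2/\delta)/N}$. The correction $\ell$ is observed in the experiment and never exceeds $\operatorname{rank}(\rho+\sigma)$. Even at infinite rank it is too small to affect the exponent, as the next theorem shows.

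## Sample complexity optimality

An estimate fails if its error is at least $\epsilon$. Let $N_{\rm glob}(\epsilon,\delta)$ be the least $N$ for which some measurement fails with probability at most $\delta$ on every pair of states. For $0<\epsilon\le1/2$, define

$$
\xi(\epsilon)=\min_{\substack{0\le a\le y\le b\le1\\ b-a=2\epsilon}}\max\{I(y,a),I(y,b)\}.
$$

This function satisfies $\xi(\epsilon)\ge\epsilon^2$ and $\xi(1/2)=\log4$, and $\xi(\epsilon)/\epsilon^2\to1$ as $\epsilon\to0$.

**Theorem 2.** *As $\delta\to0$,*
$$
N_{\rm glob}(\epsilon,\delta)=(1+o(1))\frac{\log(1/\delta)}{\xi(\epsilon)},
$$
*uniformly in $0<\epsilon\le1/2$ and in the dimension $2\le d\le\infty$. The lower bound holds already for pure qubit states.*

Thus mixedness, mode number and energy have no effect on the leading cost. Table I compares our results with the earlier bounds.

| Task and measurement | Bounds from Ref. [5] | This work |
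|---|---|---|
| One overlap, global | between $\epsilon^{-2}(\frac12-\delta)^2$ and $2\epsilon^{-2}\log\frac2\delta$ | $(1+o(1))\,\xi(\epsilon)^{-1}\log\frac1\delta$ |
| One overlap, linear optics | the same | $(2+o(1))\,\epsilon^{-2}\log\frac1\delta$ |
| Kernel matrix, linear optics | $O(m\epsilon^{-2}\log\frac m\delta)$ by repetition | $\Theta(m\epsilon^{-2}\log\frac m\delta)$ |

*Table I. Copies of each state. The limit is $\delta\to0$ in the first row and $\epsilon,\delta\to0$ in the second.*

## Linear-optical implementation

A *linear-optical receiver* acts on all copies, together with vacuum ancillas, in finitely many steps. Each step applies an arbitrary passive interferometer to the undetected modes and counts the photons in one output mode. The interferometer may depend on earlier counts and on classical randomness.

Our proof also covers *mode-separable* measurements, whose POVM elements are separable across the $M$ mode labels. These may use arbitrary nonlinear operations on the $i$-th modes of all copies, with classical communication between different $i$. We call a measurement from either class a *receiver*.

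As in Ref. [5], the number of copies must suffice for every mode number and photon number. The receiver itself may depend on both.

**Theorem 3.** *There are absolute constants $\epsilon_0,C>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $\delta\le1/16$. If receivers using $N$ copies of each state distinguish $F=0$ from $F=2\epsilon$ with error probability at most $\delta$, then*
$$
N\ge\frac{2(1-C\epsilon)}{\epsilon^2}\left(\sqrt{\log(1/\delta)}-\sqrt{\log2}\right)^2.
$$

Estimation solves this decision problem, so pairwise interference is optimal among receivers, including its leading constant. For the decision problem itself the gap to global measurements is quadratic. The bound $\operatorname{Var}Y\le2F/N+1/N^2$ [8] and a majority vote solve it with $O(\epsilon^{-1}\log(1/\delta))$ copies.

The hard instances must be mixed. A three-port Fourier interferometer fed with pure states $(\psi,\phi,\phi)$ reports cyclic symmetry with probability $(1+2F)/3$ [4]; Ref. [10] gives related asymmetric tests. Running it $N/3$ times in each orientation fails with probability at most $2e^{-16N\epsilon^2/27}$, by Hoeffding's inequality. Under a purity promise, the constant 2 therefore drops to at most $27/16$.

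## Kernel matrices of quantum data

Kernel methods use all overlaps among $m$ states. Testing each pair separately takes $(m-1)\lceil2\epsilon^{-2}\log(m^2/\delta)\rceil$ copies of each state. No receiver does substantially better.

**Theorem 4.** *Let $m\ge2$, $\epsilon\le\epsilon_0$ and $\delta\le1/16$. Receivers that estimate all $\mathrm{Tr}[\rho_i\rho_j]$, $i\neq j$, to error less than $\epsilon$ with joint probability at least $1-\delta$ need*
$$N=\Omega\left(m\epsilon^{-2}\log(m/\delta)\right)$$
*copies of each state.*

By contrast, at fixed $\epsilon$ and $\delta$, shadow tomography estimates $k$ bounded observables from $\operatorname{polylog}k$ copies in any finite dimension [11, 12]. Applied to the swap operators on $\rho_1\otimes\cdots\otimes\rho_m$, it yields the kernel matrix from $\operatorname{polylog}m$ copies of each state.

## Discussion

For one overlap at high precision and confidence, the price of linear optics is exactly a factor of two. It becomes quadratic for small overlaps, and nearly linear in $m$ for a kernel matrix.

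The sharp constants are asymptotic in $\delta$, although Theorems 1, 3 and 4 hold at finite sample size. The linear-optical bounds use states whose mode and photon numbers are large compared with $N$. They exclude ancillary photons, which together with feed-forward make linear optics universal [13]. The optimal linear-optical constant for pure states remains open.

## Methods

### Tail bounds

We use a maximum principle, as in comparison arguments for differential equations. If a tail probability exceeded its claimed bound, we could choose the pair of states that maximises their ratio. The first- and second-order conditions at that pair constrain the mean of $Y$ conditioned on the tail event. They place this mean outside the tail, which is a contradiction. The dimension does not enter these conditions.

### Linear-optical lower bounds

We encode the states in $K$ photons, each occupying its own group of many modes. An outcome is then described by a product of $K$ positive-definite functions on the permutations of the copies. Such functions are familiar from the theory of partial distinguishability [14], and we also use the near-orthogonality of permutation operators [15]. As $K$ grows, the product concentrates on commuting permutations. For states of low purity, a commuting family carries no more information per copy than disjoint swaps, to leading order.

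# Supplementary Information

## SI. Preliminaries

### Young diagrams

We use standard facts from Schur–Weyl duality. On the $\lambda$ component of $n$ systems, $\sum_{i\ne j}S_{ij}$ equals $C_\lambda$. Write $\|\lambda\|^2=\sum_i\lambda_i^2$. Then $\|\lambda\|^2-C_\lambda$ is the sum of the squared column lengths, so it is at most $n\,\ell(\lambda)$, where $\ell(\lambda)$ counts rows. The Littlewood–Richardson rule gives $\ell(\lambda),\ell(\mu)\le\ell\le\ell(\lambda)+\ell(\mu)$. Hence

$$
Y+\frac\ell N\ge\frac{\|\nu\|^2-C_\lambda-C_\mu}{2N^2},\qquad
Y-\frac\ell N\le\frac{C_\nu-\|\lambda\|^2-\|\mu\|^2}{2N^2}.\tag{S1}
$$

For any state $\omega$ of $n$ finite-dimensional systems, with marginals $\omega_i$,

$$
\Big\|\sum_i\omega_i\Big\|_2^2\le\mathbb E_\omega\|\lambda\|^2.\tag{S2}
$$

To see this, put $H=\sum_i\omega_i$ and let $H^{(i)}$ denote $H$ acting on system $i$. The eigenvalues of $\sum_iH^{(i)}$ on the $\lambda$ component are inner products of the spectrum of $H$ with weights majorised by $\lambda$. Therefore $\|H\|_2^2=\mathrm{Tr}[\omega\sum_iH^{(i)}]\le\|H\|_2\,\mathbb E_\omega\|\lambda\|$, which implies (S2).

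Under $\rho^{\otimes N}$, the variable $\ell(\lambda)$ is distributed as the length of the longest strictly decreasing subsequence of $N$ independent letters drawn from the spectrum of $\rho$ [16]. A union bound gives

$$
\Pr[\ell\ge2k]\le\frac{2}{k!}\binom Nk\le2\left(\frac{e^2N}{k^2}\right)^k.
$$

Take $k=\lfloor\eta N\epsilon/2\rfloor$. For every fixed $\eta>0$ we obtain

$$
\Pr[\ell\ge\eta N\epsilon]\le e^{-\Omega(N\epsilon^2\log(N\epsilon^2))}\quad\text{as }N\epsilon^2\to\infty.\tag{S3}
$$

### The rate function

Write $x=\sqrt y$ and $c=\sqrt F$. Then $I(y,F)=2\int_c^x\frac{x-t}{1-t^2}\,dt$. With $v=\min(x,c)$, this gives $|x-c|\le\sqrt{(1-v^2)I}$. Since $|y-F|=|x-c|(2v+|x-c|)$,

$$
|x-c|\le\sqrt I,\qquad|y-F|\le\sqrt I+I.\tag{S4}
$$

Let $V_y(F)=e^{-I(y,F)}$. Its derivative is a positive constant times $\left(\frac{1+c}{1-c}\right)^x(x/c-1)$. The derivative of this expression in $c$ has the sign of $x(2cx-1-c^2)\le0$, so $V_y$ is concave. For $0<F<1$,

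$$
\beta:=\frac{V_y'}{V_y}=\frac{x-c}{c(1-c^2)},\qquad
\alpha:=1-\beta F=\frac{1-cx}{1-c^2},\qquad\alpha+\beta=\frac xc.\tag{S5}
$$

The function $I$ is lower semicontinuous and decreases when either argument moves towards the other. The minimum defining $\xi$ is therefore unchanged if taken over all $a,b,y\in[0,1]$ with $b-a\ge2\epsilon$. It follows that $\xi$ is nondecreasing and lower semicontinuous. It is also right-continuous, because at a minimiser with $b-a<1$ we can lower $a$ or raise $b$, and $I(y,\cdot)$ is continuous on $[0,1)$. Hence $\xi$ is continuous.

Let $\Delta=\arccos\sqrt a-\arccos\sqrt b$, so that $2\epsilon\le\sin\Delta$. Coins with means $\sqrt a$ and $\sqrt b$ have Bhattacharyya coefficient $\cos(\Delta/2)$. Jensen's inequality gives

$$
\tfrac12[I(y,a)+I(y,b)]\ge-2\log\cos(\Delta/2)\ge\log\frac2{1+\sqrt{1-4\epsilon^2}}\ge\epsilon^2.
$$

Conversely, the choice $y=1/2$, $a=1/2-\epsilon$, $b=1/2+\epsilon$ gives $\xi(\epsilon)\le\epsilon^2+O(\epsilon^3)$.

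## SII. Global overlap estimation

### Derivation

Fix an event determined by $(\lambda,\mu,\nu)$, with projector $\Pi$. Put $p(\rho,\sigma)=\mathrm{Tr}[\Pi\varrho]$, where $\varrho=\rho^{\otimes N}\otimes\sigma^{\otimes N}$.

**Lemma S1.** *Work in finite dimension, and let $V:[0,1]\to(0,\infty)$ be concave. Suppose that $p/V(F)^N$ has a positive global maximum at $(\rho,\sigma)$, and that $V$ is differentiable at their overlap $F$. Put $\beta=V'(F)/V(F)$ and $\alpha=1-\beta F$. Let $\mathbb E$ denote expectation at this pair, conditioned on the event.*

*(i) If $\beta\le0\le\alpha+\beta$, then $\mathbb E[Y+\ell/N]\ge(\alpha+\beta)^2F$.*

*(ii) If $\alpha,\beta\ge0$, then $\mathbb E[Y-\ell/N]\le(\alpha+\beta)^2F+(\alpha F+\beta)/N$.*

*Proof.* By maximality, concavity and homogeneity, all positive operators $\rho',\sigma'$ satisfy

$$
\frac{p(\rho',\sigma')}{p(\rho,\sigma)}\le\left(\alpha\,\mathrm{Tr}\rho'\,\mathrm{Tr}\sigma'+\beta\,\mathrm{Tr}[\rho'\sigma']\right)^N,\tag{S6}
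$$

with equality at $(\rho,\sigma)$. Let $X$ range over an orthonormal basis of Hermitian matrices, so that $\sum_XX\otimes X=S$. Let $s$ be small and real.

First take $\rho'=\rho^{1/2}(1+sX)\rho^{1/2}$ and $\sigma'=\sigma$. Define the state $\omega=\varrho^{1/2}\Pi\varrho^{1/2}/p$ and the matrix $H_A=\rho^{1/2}(\alpha+\beta\sigma)\rho^{1/2}$. Then (S6) reads

$$
\mathrm{Tr}\left[\omega\,\big((1+sX)^{\otimes N}\otimes1\big)\right]\le(1+s\,\mathrm{Tr}[XH_A])^N.
$$

The coefficients of $s$ agree, so $\sum_{i\in A}\omega_i=NH_A$. Comparing the coefficients of $s^2$ and summing over $X$ gives $\mathbb E_\omega C_\lambda\le N^2\|H_A\|_2^2$. The projectors for $\lambda$ commute with $\varrho$ and $\Pi$, so $\lambda$ has its conditional distribution in $\omega$. With (S2) we obtain

$$
\mathbb E\,C_\lambda\le N^2\|H_A\|_2^2\le\mathbb E\|\lambda\|^2.\tag{S7}
$$

The same holds for $\mu$, with $H_B=\sigma^{1/2}(\alpha+\beta\rho)\sigma^{1/2}$.

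Next take $\rho'=g\rho g$ and $\sigma'=g\sigma g$, where $g=(1+sX)^{1/2}$. Since $\Pi$ commutes with $g^{\otimes2N}$, the left side of (S6) is $\mathrm{Tr}[\omega'(1+sX)^{\otimes2N}]$ for the state $\omega'=\Pi\varrho\Pi/p$. The right side is the $N$-th power of

$$
1+s\,\mathrm{Tr}[XH]+s^2\left(\alpha\,\mathrm{Tr}[X\rho]\,\mathrm{Tr}[X\sigma]+\beta\,\mathrm{Tr}[X\rho X\sigma]\right),
$$

where $H=\rho(\alpha+\beta\sigma)+\sigma(\alpha+\beta\rho)$ is Hermitian. The last bracket sums over $X$ to $\alpha F+\beta$. The same comparison of coefficients gives

$$
\mathbb E\,C_\nu-2N(\alpha F+\beta)\le N^2\|H\|_2^2\le\mathbb E\|\nu\|^2.\tag{S8}
$$

Expanding $\mathrm{Tr}H^2$ shows that

$$
\tfrac12\left(\|H\|_2^2-\|H_A\|_2^2-\|H_B\|_2^2\right)=\mathrm{Tr}\left[(\alpha\rho+\beta\rho^2)(\alpha\sigma+\beta\sigma^2)\right]=:\Theta.
$$

Equations (S1), (S7) and (S8) now yield

$$
\mathbb E[Y+\ell/N]\ge\Theta,\qquad\mathbb E[Y-\ell/N]\le\Theta+(\alpha F+\beta)/N.
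$$

In case (i), $\alpha\rho+\beta\rho^2\ge(\alpha+\beta)\rho\ge0$, and likewise for $\sigma$. Hence $\Theta\ge(\alpha+\beta)^2F$. In case (ii), $0\le\alpha\rho+\beta\rho^2\le(\alpha+\beta)\rho$, and likewise for $\sigma$. Hence $\Theta\le(\alpha+\beta)^2F$. ∎

### Sample complexity

*Proof of Theorem 1.* We prove bounds of the form $p\le V(F)^N$ with $V$ continuous. They extend from finite to infinite dimension by trace-norm approximation. In finite dimension, $p/V(F)^N$ attains its maximum.

Applying Lemma S1(i) with $V=1$ to the event $Y+\ell/N<0$ shows that this event never occurs. Also, $F=1$ forces $\rho=\sigma$ to be pure, and then $Y=1$.

**(a)** We may assume $y<1$. Consider the event $Y+\ell/N<y$. For $\eta>0$, let $V=\eta+1$ on $[0,y]$ and $V=\eta+V_y$ on $[y,1]$. This function is concave.

Suppose the maximum ratio exceeds 1. Then the maximiser has $y<F<1$. Adding $\eta$ moves the negative number $\beta$ towards zero, so (S5) gives $\alpha+\beta=1+\beta(1-F)\ge\sqrt{y/F}$. Lemma S1(i) gives $\mathbb E[Y+\ell/N]\ge y$, contradicting the definition of the event. Thus $p\le V(F)^N$, and we let $\eta\to0$.

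**(b)** We may assume $a<y$. Consider the event in the statement. Let $V$ equal the tangent to $V_y$ at $a$ on $[0,a]$, the function $V_y$ on $[a,y]$, and 1 on $[y,1]$. By (S5), it is positive, nondecreasing and concave.

Suppose the maximum ratio exceeds 1. Then the maximiser has $F<y$ and $\alpha,\beta\ge0$. We claim that

$$
(\alpha+\beta)^2F\le y,\qquad\alpha F+\beta\le\sqrt{y/a}.\tag{S9}
$$

For $F\ge a$, both inequalities follow from $\alpha+\beta=\sqrt{y/F}$. For $F<a$, we have $(\alpha,\beta)=(\alpha_a,\beta_a)/(\alpha_a+\beta_aF)$, where the subscript denotes (S5) evaluated at $a$. Moreover,

$$
\frac{\beta_a}{\alpha_a}=\frac{x-\sqrt a}{\sqrt a\,(1-x\sqrt a)}\le\frac x{\sqrt a}\le\frac1a.
$$

Hence $\sqrt F/(\alpha_a+\beta_aF)$ increases on $[0,a]$, which gives the first inequality. The function $(\alpha_aF+\beta_a)/(\alpha_a+\beta_aF)$ is monotone and is at most $x/\sqrt a$ at both endpoints, which gives the second.

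Lemma S1(ii) and (S9) contradict the definition of the event. Therefore $p\le V(F)^N\le V(a)^N$ whenever $F\le a$.

**(c)** Fix $R>0$ and $a\in[F,1]$ with $a>0$. Let $y_-$ be the least $y$ with $I(y,F)\le R$, and let $y_+$ be the greatest $y$ with $I(y,a)\le R$. With probability at least $1-2e^{-NR}$,

$$
y_--\frac\ell N\le Y\le y_++\frac{\ell+\sqrt{y_+/a}}N.\tag{S10}
$$

Indeed, the left inequality is certain if $y_-=0$ or $F=1$, and the right one is certain if $y_+=1$. Otherwise the relevant rate equals $R$, and (a) or (b) applies.

Now take $R=\log(2/\delta)/N$. The claim is trivial if $R\ge1$, so assume $R<1$ and put $a=\max(F,R)$. By (S4), we have $y_-\ge F-\sqrt R-R$, $y_+\le F+\sqrt R+2R$ and $\sqrt{y_+/a}\le2$. Substitution in (S10) proves (c). ∎

### Optimality

*Proof of Theorem 2.* Let $\delta^*$ be the least worst-case failure probability with $N$ copies. It is nonincreasing in $N$, and $\xi(\epsilon)=\Theta(\epsilon^2)$. It therefore suffices to prove

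$$-\log\delta^*=(1+o(1))N\xi(\epsilon)$$

along every sequence of parameters with $N\epsilon^2\to\infty$. Passing to a subsequence, we may assume $\epsilon\to\epsilon_*$.

**Achievability when $\epsilon_*=0$.** Fix $0<\gamma<1$ and use Theorem 1(c) with $\log(2/\delta)=(1-\gamma)^2N\epsilon^2$. If $\ell<\gamma N\epsilon/2$, the error bound is eventually less than $\epsilon$. By (S3), the exceptional probability is negligible. Since $\gamma$ is arbitrary, the exponent is at least $(1-o(1))N\epsilon^2$.

**Achievability when $\epsilon_*>0$.** Fix $0<R<\xi(\epsilon_*)$ and define

$$
\mathcal C(Y)=\{F':I(y,F')\le R\text{ for some }y\in[0,1]\text{ with }|y-Y|\le\eta\}.
$$

For small enough $\eta>0$, every such set has diameter less than $2\epsilon_*-4\eta$. Otherwise compactness and lower semicontinuity would give $a,b,y$ with $b-a\ge2\epsilon_*$ and $I(y,a),I(y,b)\le R$, contradicting the choice of $R$. We output the midpoint of $\mathcal C(Y)$, or 0 if it is empty.

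Apply (S10) with $a=\max(F,\eta)$, together with (S3). Outside an event of probability $(2+o(1))e^{-NR}$, the value $Y$ is within $\eta$ of some $y\in[y_-,y_+]$. Each such $y$ has $I(y,F')\le R$ for some $F'\in[F,a]$. This $F'$ lies in $\mathcal C(Y)$, so the error is less than $\epsilon_*-\eta$, which is eventually below $\epsilon$. Now let $R\uparrow\xi(\epsilon_*)$ and use the continuity of $\xi$.

**Converse.** Apply a common Haar-random unitary to two pure qubit states with overlap $F$. By Eqs. (6) and (7) of Ref. [7], the averaged input is a mixture of mutually orthogonal, $F$-independent states labelled $J=0,\dots,N$, with weights

$$
P_F(J)=\frac{(2J+1)\,N!^2\,(1-F)^N}{(N-J)!\,(N+J+1)!}\,\mathcal L_J\!\left(\frac{1+F}{1-F}\right).
$$

Here $\mathcal L_J$ is the Legendre polynomial. It has the expansion $\mathcal L_J(\frac{z+1/z}2)=\sum_{k=0}^Jg_kg_{J-k}z^{J-2k}$, where $g_k=4^{-k}\binom{2k}k$ is decreasing. Set $z=(1+c)/(1-c)$, keep the term $k=0$, and use $g_J\ge g_N$. This gives

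$$
P_F(J)\ge\frac{2J+1}{2N+1}B_F(J),\tag{S11}
$$

where $B_F(J)$ is the probability of $N+J$ heads in $2N$ tosses with heads probability $(1+\sqrt F)/2$. The case $F=1$ follows by continuity.

Take $a\le y\le b$ with $b-a=2\epsilon$, and suppose $R=\max\{I(y,a),I(y,b)\}$ is finite. A successful estimate distinguishes $a$ from $b$, so $2\delta^*\ge\sum_J\min\{P_a(J),P_b(J)\}$.

Suppose first that $x=\sqrt y<1$, and put $\theta=2(\operatorname{artanh}x-\operatorname{artanh}\sqrt a)$. For $J\ge Nx$, the binomial likelihood ratios give

$$
\min\{B_a(J),B_b(J)\}\ge e^{-NR-\theta(J-Nx)}B_y(J).
$$

Under $B_y$, the variable $J$ has mean $Nx$ and variance $N(1-x^2)/2$. With $u_0=\operatorname{artanh}\sqrt a$,

$$
I(y,a)=2\int_{u_0}^{\operatorname{artanh}x}(u-u_0)\operatorname{sech}^2u\,du\ge\frac{(1-x^2)\theta^2}4.
$$

Thus $\theta J$ has variance at most $2NR$. A binomial variable with $n$ trials and success probability above $1/n$ is at least its mean with probability above $1/4$ [17]. By Chebyshev's inequality, the event that $J\ge Nx$ and $\theta(J-Nx)\le3\sqrt{2NR}$ has probability at least $1/4-1/9>1/8$. With (S11),

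$$
2\delta^*\ge\frac18\max\left\{x,\frac1{2N+1}\right\}e^{-NR-3\sqrt{2NR}}.
$$

If $x=1$, the same bound follows from the single term $J=N$.

When $\epsilon_*=0$, choose $y=1/2$, $a=1/2-\epsilon$ and $b=1/2+\epsilon$. When $\epsilon_*>0$, choose a minimiser for $\xi(\epsilon)$. In both cases $-\log\delta^*\le(1+o(1))N\xi(\epsilon)$. ∎

## SIII. Linear-optical receivers

### Reduction to commuting permutations

We identify a permutation with its action on tensor factors, and write $\mathrm{id}$ for the identity permutation. A permutation group is *regular* if it is transitive and only the identity has a fixed point.

**Lemma S2.** *Fix a total number $n$ of copies, a finite output set, and a receiver for each mode and photon number. There is a random triple $(G,\chi,o)$ with the following properties.*

*(i) $G=\prod_ZG_Z$, where the sets $Z$ partition $\{1,\dots,n\}$ and $G_Z$ is a regular abelian group on $Z$. The variable $\chi$ is a character of $G$, and $o$ is an output.*

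*(ii) $\mathbb E[1_{g\in G}\,\chi(g)]=1_{g=\mathrm{id}}$ for all $g\in S_n$.*

*(iii) For every state $\varrho$ of $n$ finite-dimensional systems, the distribution*
$$
o'\mapsto\mathbb E\Big[1_{o=o'}\sum_{g\in G}\chi(g)\,\mathrm{Tr}[g^{-1}\varrho]\Big]
$$
*is a limit of averages of the receivers' output distributions on inputs $W^{\otimes n}\varrho W^{\dagger\otimes n}$, where $W$ is an isometry into Fock space.*

*Proof.* **Step 1: encoding.** Split $M=KD$ modes into $K$ groups of $D$ modes, and restrict to states with one photon per group. This subspace has dimension $d=D^K$. The $n$ copies occupy $T=nK$ *slots*, each with Hilbert space $\mathbb C^D$. Let $E_o$ be the POVM compressed to these slots.

For a Haar-random isometry $W$ into this subspace, the averaged input has the form $d^{-n}\sum_{\pi\in S_n}c_\pi\pi$. Its trace against any permutation equals that of $\varrho$. Since $d^{-n}\mathrm{Tr}\,\pi\to1_{\pi=\mathrm{id}}$, we have

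$$
c_\pi\to\mathrm{Tr}[\pi^{-1}\varrho]\quad\text{as }D\to\infty.\tag{S12}
$$

**Step 2: factorisation over groups.** Let $\mathcal P$ be the compact set of positive-definite functions $\phi$ on $S_n$ with $\phi(\mathrm{id})=1$. These are the functions $\langle v|\pi|v\rangle$ for a unit vector $v$ in a unitary representation. Write $\boldsymbol\pi=\pi_1\otimes\cdots\otimes\pi_K$, where $\pi_k$ permutes the slots of group $k$. We claim that there are positive measures $\mathsf m_o$ on $\mathcal P^K$ with

$$
D^{-T}\mathrm{Tr}[E_o\boldsymbol\pi]=\int\prod_k\phi_k(\pi_k)\,d\mathsf m_o+O(T!^2D^{-1/2}).\tag{S13}
$$

For a mode-separable measurement this holds with no error, since each $E_o$ is a sum of positive product operators across the groups.

For a linear-optical receiver, we may condition on its randomness and assume that it eventually counts every mode. Record an outcome as $r_1\le\dots\le r_T$, where $r_j$ is the step at which the $j$-th photon is counted. Let $b_j$ be the mode detected at that step, expressed in the input modes. If this photon is the $i$-th of its step, divide $b_j$ by $\sqrt i$. Then $b_j$ depends only on $r_1,\dots,r_j$.

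Given $r_1,\dots,r_{j-1}$, all possible values of $r_j$ lie on the branch of the protocol with no further counts. The modes detected along one branch are orthonormal, so $\sum_{r_j}|b_j\rangle\langle b_j|\le1$. Write $b_{j,s}\in\mathbb C^D$ for the component in slot $s$. For any unit vector $f$ determined by $r_1,\dots,r_{j-1}$,

$$
\sum_{r_j}\|b_{j,s}\|^2\le D,\qquad\sum_{r_j}|\langle f|b_{j,s}\rangle|^2\le1.\tag{S14}
$$

By the permanent formula for bosonic amplitudes, the POVM element of a record is $|v\rangle\langle v|$ with $v=\sum_\tau u_\tau$. Here $\tau$ runs over bijections from detections to slots, and $u_\tau$ is the product vector with $b_{j,\tau(j)}$ in slot $\tau(j)$.

Suppose $\tau'\ne\boldsymbol\pi\tau$. Then $\langle u_{\tau'}|\boldsymbol\pi|u_\tau\rangle$ pairs some detection $j$ with an earlier detection $j'$. Let $f$ be the direction of $b_{j',\tau'(j')}$. We have

$$
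|\langle u_{\tau'}|\boldsymbol\pi|u_\tau\rangle|\le\|u_{\tau'}\|\cdot\Big(|\langle f|b_{j,\tau(j)}\rangle|\prod_{i\ne j}\|b_{i,\tau(i)}\|\Big).
$$

Sum the squares of the two factors over records, from $r_T$ back to $r_1$. By (S14), the sums are at most $D^T$ and $D^{T-1}$. By Cauchy–Schwarz, all such terms together contribute at most $T!^2D^{T-1/2}$ to $\mathrm{Tr}[E_o\boldsymbol\pi]$.

Now attach an orthonormal tag $|j\rangle$ to each $b_{j,s}$. This removes exactly the terms just bounded and leaves the others unchanged. Sort the bijections $\tau$ by their assignment of detections to the $K$ groups. For each assignment, the sum of the tagged vectors is a product over groups. Different assignments have no cross terms, because $\boldsymbol\pi$ preserves the groups. This proves (S13).

Summed over $o$, the left side of (S13) tends to $\prod_k1_{\pi_k=\mathrm{id}}$. Along a subsequence $D\to\infty$, the measures therefore converge to a probability law of $(\phi_1,\dots,\phi_K,o)$ with

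$$
\mathbb E\prod_k\phi_k(\pi_k)=\prod_k1_{\pi_k=\mathrm{id}}.\tag{S15}
$$

Put $\Phi=\prod_k\phi_k\in\mathcal P$. By (S12), the limiting probability of output $o'$ is

$$
\mathbb E\Big[1_{o=o'}\sum_\pi\Phi(\pi)\,\mathrm{Tr}[\pi^{-1}\varrho]\Big].\tag{S16}
$$

**Step 3: many photons.** Let $g,h\in S_n$ have commutator $z\neq\mathrm{id}$, and let $\phi=\langle v|\cdot|v\rangle\in\mathcal P$. After multiplication by a phase, $g$ moves $v$ by $\sqrt{2(1-|\phi(g)|)}$, and similarly for $h$. The phases cancel in $z$, so the triangle inequality gives

$$
1-\operatorname{Re}\phi(z)\le8\left(2-|\phi(g)|-|\phi(h)|\right).
$$

Consequently,

$$|\Phi(g)\Phi(h)|\le\exp\Big[-\tfrac18\sum_k\big(1-\operatorname{Re}\phi_k(z)\big)\Big].$$

By (S15), the variables $\operatorname{Re}\phi_k(z)\in[-1,1]$ are centred and uncorrelated. Their sum exceeds $K/2$ with probability at most $4/K$. Hence $\mathbb E|\Phi(g)\Phi(h)|\le4/K+e^{-K/16}$.

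Take a subsequential limit of the law of $(\Phi,o)$ as $K\to\infty$. The support of the limiting $\Phi$ almost surely generates an abelian group. Let the sets $Z$ be its orbits, and let $G_Z$ be its restriction to $Z$. A transitive abelian permutation group is regular. The function $\Phi$ vanishes outside $G=\prod_ZG_Z$ and is positive definite on $G$, so there it is a convex combination of characters. Draw $\chi$ from this combination. Then (S15) gives (ii), and (S16) gives (iii). ∎

### One overlap

*Proof of Theorem 3.* Apply Lemma S2 with $n=2N$. Put $q=1/\lfloor1/(2\epsilon)\rfloor\in[2\epsilon,4\epsilon]$, and let $\tau_q$ be the maximally mixed state of rank $1/q$. For $0\le t\le q$, take

$$
\rho=|\psi\rangle\langle\psi|\otimes\tau_q,\qquad\sigma=|\psi'\rangle\langle\psi'|\otimes\tau_q,\qquad|\langle\psi|\psi'\rangle|^2=t/q.
$$

Their overlap is $t$. The trace $\mathrm{Tr}[g^{-1}\varrho]$ is a product over the cycles of $g$. A cycle of length $l$ that passes $k$ times from $A$ to $B$ contributes $q^{l-1-k}t^k$.

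Replace the factor $q$ of each 2-cycle lying within one register by a free variable $u$, and call the resulting monomial $w_{t,u}(g)$. Define

$$
L_Z(t,u)=\sum_{g\in G_Z}\chi(g)w_{t,u}(g),\qquad L=\prod_ZL_Z.
$$

These polynomials are real, because $w_{t,u}(g)=w_{t,u}(g^{-1})$. By Lemma S2, the limiting output probabilities are $\mathbb E[1_{o=o'}L(t,q)]$, and

$$
\mathbb E\,L(t,u)=1\quad\text{for all real }t,u.\tag{S17}
$$

Work in the square $|t|,|u|\le2q$. Each $g\ne\mathrm{id}$ in $G_Z$ has no fixed point in $Z$, so its monomial has degree between $|Z|/2$ and $|Z|-1$ in $(q,t,u)$. There are $|Z|-1$ such elements. For small $q$, it follows uniformly in $|Z|$ that $L_Z=1+O(q)>0$. Likewise, the terms of degree at least three contribute $O(q)$ to all first and second derivatives.

We claim that any two points $z,z'$ of the square satisfy

$$
-\partial_t^2\log L_Z(z)-\partial_u^2\log L_Z(z')\le(1+O(q))\,|Z|/2.\tag{S18}
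$$

There are four cases.

- If $|Z|=1$ or $|Z|\ge5$, there are no terms of degree one or two. The left side is $O(q)$.
- If $|Z|=2$, then $L_Z=1\pm t$ or $1\pm u$. The left side is $1+O(q)$.
- If $|Z|=3$, the quadratic monomials are $q^2$ or $qt$. The left side is $O(q)$.
- If $|Z|=4$, the quadratic monomials come from the involutions of $G_Z$. When $|Z\cap A|$ is odd they all equal $tu$, and the left side is $O(q)$. Otherwise each is $t^2$ or $u^2$, and the left side is $-2\sum_{\text{involutions}}\chi(g)+O(q)$. The involutions and the identity form a subgroup, so this character sum is at least $-1$.

This proves (S18). Summing over $Z$ bounds the corresponding expression for $\log L$ by $(1+O(q))N$.

At $t_0=\epsilon$, one of the two outputs, say $o'$, has probability at least $1/2$. Choose $t_1\in\{0,2\epsilon\}$ for which $o'$ is wrong, and write $L_i=L(t_i,q)$. Lemma S2(iii) gives $\mathbb E[1_{o=o'}L_1]\le\delta$.

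For $1<s\le2$, put $t'=t_0+(s-1)(t_0-t_1)$ and $h=\epsilon\sqrt{s(s-1)}$. The mean value theorem for second differences gives points $z,z'$ of the square with

$$
s\log L_0-(s-1)\log L_1=\log L(t',q)-\tfrac{h^2}2\,\partial_t^2\log L(z),
$$

$$
\log L(t',q)=\tfrac12\sum_\pm\log L(t',q\pm h)-\tfrac{h^2}2\,\partial_u^2\log L(z').
$$

By (S18), the arithmetic–geometric mean inequality and (S17),

$$
\mathbb E\left[L_0^sL_1^{1-s}\right]\le e^{(1+O(q))Nh^2/2}\;\mathbb E\sqrt{L(t',q+h)L(t',q-h)}\le e^{(1+O(q))Nh^2/2}.
$$

Hölder's inequality gives $1/2\le(\mathbb E[L_0^sL_1^{1-s}])^{1/s}\delta^{(s-1)/s}$. Therefore

$$
\log\frac1\delta\le\frac s{s-1}\log2+\frac s2(1+O(\epsilon))N\epsilon^2.
$$

Choose $s/(s-1)=\sqrt{\log(1/\delta)/\log2}$. This is at least 2 because $\delta\le1/16$, so $s\le2$. Rearranging proves the theorem. ∎

### Kernel matrices

*Proof of Theorem 4.* Let the receiver output the graph of pairs whose estimated overlap is at least $\epsilon$. Apply Lemma S2 with $n=mN$, and keep $q$ as above.

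For a matching $\mathcal M$ on $\{1,\dots,m\}$, take $\rho_i=|\psi_i\rangle\langle\psi_i|\otimes\tau_q$, with overlap $2\epsilon$ on the edges of $\mathcal M$ and zero on all other pairs. The limiting output distribution $P_{\mathcal M}$ assigns probability at least $1-\delta$ to $\mathcal M$.

Let $\mathcal M$ have $k=\lfloor m/4\rfloor$ edges. There are $\binom{m-2k}2=\Omega(m^2)$ edges $e$ that can be added to it. Give such an edge overlap $t\in[0,2\epsilon]$. Let $L^e(t)=\prod_ZL_Z^e(t)$ be the sum $\sum_{g\in G}\chi(g)\mathrm{Tr}[g^{-1}\varrho]$ for these states.

For $g\ne\mathrm{id}$ in $G_Z$, the trace is either zero or a monomial in $(q,2\epsilon,t)$ of degree between $|Z|/2$ and $|Z|-1$. Hence $L_Z^e=1+O(q)$, and $|\partial_t^2\log L_Z^e|$ is bounded by an absolute constant times $2^{-|Z|}$ for small $q$. The factor $L_Z^e$ depends on $t$ only if $Z$ contains copies of both endpoints of $e$. This happens for at most $|Z|^2$ edges. Therefore

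$$
\sum_e\sup_t\left|\partial_t^2\log L^e(t)\right|=O(mN).
$$

Since $\mathbb E L^e(t)=1$, we have $\mathbb E\,\partial_tL^e(0)=0$. Data processing and Taylor's theorem give

$$
D_{\rm KL}(P_{\mathcal M}\|P_{\mathcal M+e})\le2\epsilon^2\,\mathbb E\Big[L^e(0)\sup_t\left|\partial_t^2\log L^e(t)\right|\Big].
$$

The factor $L^e(0)$ does not depend on $e$. Thus the average $\bar D$ of these divergences, over uniform $\mathcal M$ and $e$, is $O(N\epsilon^2/m)$.

Because $P_{\mathcal M}(\mathcal M)\ge1/2$, data processing to the event that the output is $\mathcal M$ gives

$$
P_{\mathcal M+e}(\mathcal M)\ge\tfrac14\exp\left[-2D_{\rm KL}(P_{\mathcal M}\|P_{\mathcal M+e})\right].
$$

By Jensen's inequality, the left side averages to at least $\frac14\exp(-2\bar D)$. On the other hand, given $\mathcal M+e$, the edge $e$ is uniform among its $k+1$ edges. Deleting different edges gives different wrong outputs, so the same average is at most $\delta/(k+1)\le4\delta/m$. Since $m/\delta\ge32$,

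$$
2\bar D\ge\log\frac m{16\delta}\ge\frac15\log\frac m\delta.
$$

Together with $\bar D=O(N\epsilon^2/m)$, this gives $N=\Omega(m\epsilon^{-2}\log(m/\delta))$. ∎
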